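\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tight dimension-dependent oracle complexity of non-convex composite problems and optimality of a regularized proximal SR1 method}
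\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information about $f$ is needed to find an $\eps$-stationary point of $f+g$ on $\R^n$. Here $g$ is a known convex function, and $f$ is possibly non-convex with an $L_p$-Lipschitz $p$-th derivative. Let $\Delta$ bound the initial gap and put $T=n^{(p-1)/2}L_p^{1/p}\Delta\eps^{-(p+1)/p}$. For every $p\geq1$ and a worst-case $g$, every randomized method needs $\Omega(nT)$ linear measurements of $f$ of any kind, hence $\Omega(T)$ gradients, provided that $T$ lies between a constant and $\exp(cn^{1/10})$. Conversely, $O(n^{p-1}+T)$ gradients suffice when sub-problems involving $g$ are solved exactly. All constants depend only on $p$. For $p=2$, an $L_1$-Lipschitz gradient and $\eps\leq L_2\Delta/L_1$, the order $T$ is attained by a cubic regularized proximal SR1 method with one gradient per iteration and no line search. Thus the factor $n$ in the trace analysis of regularized SR1 methods is a property of the non-convex composite problem class, and no method can avoid it.
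\end{abstract}

\section{Introduction}

A quasi-Newton method has to learn curvature from gradients while the curvature keeps changing. Wang, Fadili and Ochs \cite{WFO24} gave a transparent account of this effort for composite problems $\min f+g$. Their regularized SR1 methods keep the metric above the Hessian. A step of length $r$ forces a correction of order $L_2r$ in each of the $n$ directions, whereas a secant update removes error in one direction. The trace of the metric records the balance. As a result, the Lipschitz constant $L_2$ of the Hessian enters their global rates through the product $nL_2$, both for strongly convex problems and in the non-convex sequel \cite{WFO25}. They describe the resulting dependence on $n$ as the price of a global guarantee. Cubic regularized Newton's method \cite{NP06} pays no such price, which raises the question:
\begin{center}
\emph{what must any method pay, in terms of the dimension, for using gradients in place of higher derivatives on a composite problem, and does regularized SR1 pay more?}
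\end{center}

We answer this question for the task of finding a stationary point of a non-convex composite objective with a general convex term $g$. For a Lipschitz Hessian, the price is the replacement of $L_2$ by $nL_2$ in the complexity of cubic Newton. For a Lipschitz $p$-th derivative, it is the replacement
\[
L_p\ \longrightarrow\ n^{1+2+\dots+(p-1)}\,L_p
\]
in the complexity $B_p=L_p^{1/p}\Delta\eps^{-(p+1)/p}$ of $p$-th order methods. Our upper and lower bounds match up to factors depending only on $p$, for accuracies ranging from polynomially small in $n$ down to $\exp(-cn^{1/10})$ in normalized units. For $p=2$, a small modification of the cubic SR1 method of \cite{WFO24} attains the bound. Table~\ref{tab:comparison} places these results in context.

\begin{table}[htp]
\centering
\begin{tabular}{|l||l|l|l|}
\hline
Result & Problem & Gradients & Methods\\ \hline\hline
\cite{ABSZ25,MP26} & $g=0$, $p=2$ & $\tilde O(n^{1/3}\eps^{-3/2})$ & finite differences\\ \hline
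\cite{DG23} & composite, $p=2$ & $O(n^{1/2}\eps^{-3/2})$ & finite differences\\ \hline
Theorem~\ref{thm:sr1} & composite, $p=2$ & $O(n^{1/2}\eps^{-3/2})$ & SR1 updates only\\ \hline
Theorem~\ref{thm:lazy} & composite, all $p$ & $O(n^{(p-1)/2}\eps^{-(p+1)/p})$ & finite differences\\ \hline\hline
\cite{CDHS20} & $g=0$, all $p$, $n$ unrestricted & $\Omega(\eps^{-(p+1)/p})$ & randomized\\ \hline
\cite{Barrier26} & composite, $n$ unrestricted & $\Omega(\eps^{-2})$ & deterministic\\ \hline
Theorem~\ref{thm:lower} & composite, all $p$ & $\Omega(n^{(p-1)/2}\eps^{-(p+1)/p})$ & randomized\\ \hline
\end{tabular}
\caption{Leading terms of upper and lower bounds for finding an $\eps$-stationary point. Lipschitz constants and the initial gap are suppressed. Theorem~\ref{thm:lower} requires its bound to be at most $\exp(cn^{1/10})$.}
\label{tab:comparison}
\end{table}

The lower bound is our main contribution. It covers arbitrary adaptive linear measurements, and it remains valid long after the number of gradients has exceeded $n$. Arguments that hide each step of a chain in a new orthogonal direction cannot reach this regime. Instead, we let $f$ store a table in noisy random tensors, so that reading one entry costs $\Omega(n)$ measurements. The known function $g$ addresses and decodes the table. It also erects barriers at all scales, which can only be passed with keys taken from the table.

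\section{Related Works}

\paragraph{Regularized quasi-Newton methods.} Corrections that keep the metric above the Hessian were used in \cite{RN21} and, for SR1, in \cite{YLCZ23}. The trace of the error serves as a potential in \cite{LYZ21}. Global rates on composite problems were obtained in \cite{WFO24} under strong convexity and in \cite{WFO25} under the Kurdyka--\L{}ojasiewicz property. For smooth non-convex problems, a quasi-Newton method based on online learning needs $O(n^{1/4}\eps^{-13/8})$ gradients \cite{JMP25}. \emph{Our SR1 analysis is the trace argument of \cite{WFO24}, applied with a larger cubic weight that is not accumulated in the metric.}

\paragraph{Lazy derivatives.} Reusing a Hessian for $n$ steps gives the complexity $O(n+n^{1/2}\eps^{-3/2})$ \cite{DCJ23}. Doikov and Grapiglia \cite{DG23} obtain this bound for composite problems by finite differences, together with the leading term $n^{3/2}\eps^{-3/2}$ for function values. They approximate the highest derivative of a tensor method lazily in \cite{DG25}. For $g=0$, the factor $n^{1/2}$ can be lowered to $n^{1/3}$ \cite{ABSZ25,MP26}, and \cite{ABSZ25} points out the lack of dimension-dependent lower bounds. \emph{Our second algorithm nests lazy updates across all orders. Our lower bound shows that the improvement to $n^{1/3}$ does not extend to general composite problems.}

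\paragraph{Lower bounds for stationary points.} For $g=0$ and unrestricted dimension, the order $B_p$ of \cite{BGMST17} is optimal \cite{CDHS20}. With a Lipschitz gradient and Hessian, first-order methods need $\Omega(\eps^{-7/4})$ queries \cite{Zhou26,ZWZ26}. Mixed gradient and Hessian queries in logarithmic dimension are studied in \cite{WZZ26}. The closest result on composite problems that we know is \cite{Barrier26}: deterministic first-order methods need $\Omega(\eps^{-2})$ calls to $f$ even for quadratic $f$ and free proximal steps. \emph{We obtain the dependence on a prescribed dimension, for randomized methods, for every order of smoothness and for all linear information.}

\paragraph{Proof techniques.} Linear information is a standard model in information-based complexity \cite{TWW88}. Hiding a message by choosing at random among many codewords goes back to Wyner \cite{Wyner75}. Truncated likelihood ratios for adaptive linear queries were used in \cite{SAR18}. Search problems were embedded in smooth landscapes with the help of pebbling in \cite{HY17}, and our attraction terms resemble the links of the chain in \cite{CDHS20}.

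\section{Problem Setup and Main Results}

This section fixes the oracle model and states the algorithms and theorems. The upper bounds are proved in Section~\ref{sec:conv} and the lower bound in Section~\ref{sec:lower}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and for the induced norm of matrices and multilinear maps. The $l$-th derivative of $f$ is $D^lf$, the Loewner order is $\preceq$, and $\iota_X$ is the indicator function of a set $X$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line.

\subsection{Problem set up}
For an integer $p\geq1$, we consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=f(x)+g(x).
\end{equation}
\begin{assum}\label{ass:main}
\begin{enumerate}
\item $g$ is proper, lower semi-continuous and convex, and $x_0\in\operatorname{dom}g$.
\item $f\in C^p(\R^n)$, and $D^pf$ is $L_p$-Lipschitz for some $L_p>0$.
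\item $F(x_0)-\inf F\leq\Delta$.
\end{enumerate}
\end{assum}
A point $x$ is \emph{$\eps$-stationary} if $\dist(0,\nabla f(x)+\partial g(x))\leq\eps$. We set
\[
B_p:=L_p^{1/p}\,\Delta\,\eps^{-(p+1)/p}.
\]
A \emph{method} knows $g$, $x_0$ and all parameters, and may use randomness and arbitrary measurable computations. It learns about $f$ through \emph{linear measurements}: it chooses a linear functional on $C^p(\R^n)$, depending on the previous answers, and receives its exact value at $f$. A function value is one measurement. A gradient or a Hessian-vector product consists of $n$ measurements, and a Hessian of at most $n^2$. Non-local functionals, such as convolutions, are allowed as well.

\subsection{Algorithms and main results}
For symmetric matrices $A\preceq G$ and $u\in\R^n$, the SR1 update is
\[
\mathrm{SR1}(A,G,u):=G-\frac{(G-A)uu^\top(G-A)}{u^\top(G-A)u},
\]
with $\mathrm{SR1}(A,G,u):=G$ if $(G-A)u=0$.

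\textbf{Algorithm~\ref{alg:sr1}} treats $p=2$. It follows the cubic method of \cite{WFO24}, but weights the cubic term by $nL_2$ while correcting the metric only by multiples of $L_2$. The matrix $J_k$ enters only through $J_ku_k=\nabla f(x_{k+1})-\nabla f(x_k)$, so an iteration costs one gradient.

\begin{algorithm}[H]
\caption{Proximal SR1 method with cubic weight $nL_2$}\label{alg:sr1}
\textbf{Require:} $x_0$, a symmetric $G_0\succeq\nabla^2f(x_0)$, $M=nL_2$. \textbf{For} $k=0,1,\dots$:
\begin{enumerate}
\item \textbf{Update}
\[
x_{k+1}\in\argmin_x\Big\{g(x)+\scal{\nabla f(x_k)}{x-x_k}+\tfrac12\scal{G_k(x-x_k)}{x-x_k}+\tfrac M3\norm{x-x_k}^3\Big\}.
\]
\item \textbf{Set} $u_k=x_{k+1}-x_k$, $r_k=\norm{u_k}$, $\lambda_k=L_2r_k/2$ and
\[
F'(x_{k+1})=\nabla f(x_{k+1})-\nabla f(x_k)-G_ku_k-Mr_ku_k.
\]
\item \textbf{Compute} $G_{k+1}=\mathrm{SR1}(J_k,G_k+\lambda_kI,u_k)+\lambda_kI$, where $J_k=\int_0^1\nabla^2f(x_k+tu_k)\,dt$.
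\end{enumerate}
\end{algorithm}

\begin{theorem}[Rate of Algorithm~\ref{alg:sr1}]\label{thm:sr1}
Let Assumption~\ref{ass:main} hold with $p=2$, and let $V_0=\tr(G_0-\nabla^2f(x_0))$. Then $F'(x_k)\in\nabla f(x_k)+\partial g(x_k)$ for $k\geq1$, and for every $N\geq1$,
\[
\frac1N\sum_{k=1}^N\norm{F'(x_k)}\leq\frac{\sqrt{6V_0\Delta}}{N}+8\Big(\frac{nL_2\Delta^2}{N^2}\Big)^{1/3}.
\]
If moreover $\nabla f$ is $L_1$-Lipschitz, $G_0=L_1I$ and $\eps\leq L_2\Delta/L_1$, then $x_k$ is $\eps$-stationary for some $k\leq\lceil64\sqrt n\,B_2\rceil$.
\end{theorem}
\begin{proof}See Section~\ref{sec:sr1}.\end{proof}

\begin{remark}
The sub-problem in Step~1 may be non-convex. The proof only needs a stationary point of the model whose model value is at most $g(x_k)$.
\end{remark}

\textbf{Algorithm~\ref{alg:lazy}} treats every $p$. It keeps a polynomial model $P_k$ of degree at most $p$ and renews its $l$-th derivative every $n^{l-1}$ iterations.

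\begin{algorithm}[H]
\caption{Proximal method with nested lazy derivatives}\label{alg:lazy}
\textbf{Require:} $x_0$, $P_{-1}=0$, $r=(\eps/(8L_p))^{1/p}n^{-(p-1)/2}$, a tolerance $\eps'>0$. \textbf{For} $k=0,1,\dots$:
\begin{enumerate}
\item \textbf{Set} $i$ to the largest integer in $\{1,\dots,p\}$ such that $n^{i-1}$ divides $k$.
\item \textbf{Compute} by finite differences a polynomial $P_k$ with $\deg(P_k-P_{k-1})\leq i$ and $\norm{D^l(f-P_k)(x_k)}\leq\eps'$ for $1\leq l\leq i$.
\item \textbf{Update} $x_{k+1}\in\argmin\{P_k(x)+g(x)+\frac\eps2\norm{x-x_k}:\ \norm{x-x_k}\leq r\}$.
\item \textbf{If} $\norm{x_{k+1}-x_k}<r$, return $x_{k+1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Complexity of Algorithm~\ref{alg:lazy}]\label{thm:lazy}
Let Assumption~\ref{ass:main} hold, and let $\eps'$ be small enough in terms of $n,p,L_p,\eps$. Then Algorithm~\ref{alg:lazy} returns an $\eps$-stationary point after at most $C(n^{p-1}+n^{(p-1)/2}B_p)$ gradients. It can instead be run with $n$ times as many function values and no gradients.
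\end{theorem}
\begin{proof}See Section~\ref{sec:lazy}.\end{proof}

\begin{theorem}[Main Theorem]\label{thm:lower}
For every $p\geq1$ there are $c,C>0$ with the following property. Let $n\in\mathbb N$ and $L_p,\Delta,\eps>0$, put $T:=n^{(p-1)/2}B_p$, and suppose that
\begin{equation}\label{eq:range}
C\leq T\leq\exp(cn^{1/10}).
\end{equation}
Then there are $g$ and $x_0$ such that every randomized method making at most $cnT$ linear measurements returns an $\eps$-stationary point with probability less than $1/2$ on some $f$ satisfying Assumption~\ref{ass:main}. The function $g$ can be chosen as the indicator of a compact convex set.

For $p=2$ and any $L_1>0$, the statement also holds with $T:=\min\{B_1,\sqrt n\,B_2\}$ and the additional requirement that $\nabla f$ be $L_1$-Lipschitz.
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

A first-order call $x\mapsto(f(x),\nabla f(x))$ consists of $n+1$ measurements. The three theorems therefore give the following worst-case complexities, for deterministic methods and for randomized methods with success probability at least $1/2$.

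\begin{corollary}\label{cor:main}
\begin{enumerate}
\item If $T=n^{(p-1)/2}B_p$ satisfies \eqref{eq:range} and $T\geq n^{p-1}$, then problem \eqref{eq:problem} under Assumption~\ref{ass:main} has complexity $\Theta(T)$ in first-order calls. Its complexity is $\Theta(nT)$ both in function values and in general linear measurements.
\item Let $p=2$, require $\nabla f$ to be $L_1$-Lipschitz, and let $\eps\leq L_2\Delta/L_1$. If
\[
T=\min\Big\{\frac{L_1\Delta}{\eps^2},\ \frac{\sqrt{nL_2}\,\Delta}{\eps^{3/2}}\Big\}
\]
satisfies \eqref{eq:range}, the complexity is $\Theta(T)$ first-order calls. The first term is attained by Algorithm~\ref{alg:lazy} with $p=1$ and the second by Algorithm~\ref{alg:sr1}.
\end{enumerate}
\end{corollary}

\begin{remark}
The lower bound is a worst case over $g$, and the $g$ that we construct has an exponentially long description. We make no claim for a particular regularizer such as the $\ell_1$-norm, or for convex $F$. The exponent $1/10$ has not been optimized. Some upper restriction on $T$ is to be expected, since in fixed dimension function values already improve the exponent of $\eps$ for $p=1$ and $g=0$ \cite{HZ23}.
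\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence analysis of Algorithm~\ref{alg:sr1}}\label{sec:sr1}
The optimality condition of Step~1 gives $F'(x_{k+1})\in\nabla f(x_{k+1})+\partial g(x_{k+1})$. We put
\[
S_k=G_k-\nabla^2f(x_k),\qquad E_k=G_k+\lambda_kI-J_k,\qquad\delta_k=F(x_k)-F(x_{k+1}),
\]
and $\nu_k=\norm{E_ku_k}^2/u_k^\top E_ku_k$, with $\nu_k=0$ if $E_ku_k=0$.

\begin{lemma}\label{lem:trace}
For all $k$, we have $0\preceq S_k\preceq E_k\preceq S_k+2\lambda_kI$ and $\tr S_{k+1}\leq\tr S_k-\nu_k+2Mr_k$.
\end{lemma}
\begin{proof}
The matrix $J_k$ is within $\lambda_k$ of both $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$, which gives $S_k\preceq E_k\preceq S_k+2\lambda_kI$. Suppose that $S_k\succeq0$, as holds for $k=0$. By the Cauchy--Schwarz inequality for the form $E_k$, the matrix $E_k^+=\mathrm{SR1}(J_k,G_k+\lambda_kI,u_k)-J_k$ is positive semi-definite. Its trace is $\tr E_k-\nu_k$. Finally $E_k^+\preceq S_{k+1}\preceq E_k^++2\lambda_kI$ and $4n\lambda_k=2Mr_k$.
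\end{proof}

\begin{lemma}\label{lem:descent}
For all $k$, we have $Mr_k^3\leq6\delta_k$ and $\norm{F'(x_{k+1})}\leq\sqrt{6\nu_k\delta_k}+Mr_k^2$.
\end{lemma}
\begin{proof}
The model value at $x_{k+1}$ is at most $g(x_k)$. Taylor's formula with remainder at most $L_2r_k^3/6$ then gives $\delta_k\geq\frac12u_k^\top S_ku_k+\frac M6r_k^3$. This proves the first claim, and also $u_k^\top E_ku_k\leq u_k^\top S_ku_k+L_2r_k^3\leq6\delta_k$. The second claim follows from $F'(x_{k+1})=-E_ku_k-(Mr_k-\lambda_k)u_k$ and $\norm{E_ku_k}^2=\nu_k\,u_k^\top E_ku_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sr1}}]
All sums run over $0\leq k<N$. Since $\sum\delta_k\leq\Delta$, H\"older's inequality yields $\sum r_k\leq N^{2/3}(6\Delta/M)^{1/3}$ and $\sum r_k^2\leq N^{1/3}(6\Delta/M)^{2/3}$. Lemma~\ref{lem:trace} gives $\sum\nu_k\leq V_0+2M\sum r_k$. By Lemma~\ref{lem:descent} and the Cauchy--Schwarz inequality,
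\[
\sum\norm{F'(x_{k+1})}\leq\sqrt{6V_0\Delta}+\big(\sqrt{12}\cdot6^{1/6}+6^{2/3}\big)(M\Delta^2N)^{1/3},
\]
and the constant in parentheses is below $8$. For the last claim, $V_0\leq2nL_1$, so both terms of the rate are at most $\eps/2$ once $N\geq\max\{7\sqrt{nB_1},64\sqrt nB_2\}$. The condition on $\eps$ says that $B_1\leq B_2^2$.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:lazy}}\label{sec:lazy}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lazy}}]
For $1\leq l\leq p$, let $e_l$ be the supremum of $\norm{D^l(f-P_k)(x)}$ over all $k$ and $\norm{x-x_k}\leq r$. Put $e_{p+1}=L_p$. Fix such $k$ and $x$, and let $k'\leq k$ be the last multiple of $n^{l-1}$. The changes of the model after iteration $k'$ have degree less than $l$, so they do not affect its $l$-th derivative. The path $x_{k'},\dots,x_k,x$ has length at most $n^{l-1}r$, and $D^l(f-P_k)$ is $e_{l+1}$-Lipschitz on each of its segments. Hence $e_l\leq\eps'+n^{l-1}re_{l+1}$. Since $L_pr^pn^{p(p-1)/2}=\eps/8$, we get $e_1\leq\eps/4$ for small $\eps'$.

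If $\norm{x_{k+1}-x_k}<r$, the optimality condition gives $\dist(0,\nabla P_k(x_{k+1})+\partial g(x_{k+1}))\leq\eps/2$, so $x_{k+1}$ is $\eps$-stationary. Otherwise $F(x_{k+1})\leq F(x_k)-\eps r/2+e_1r\leq F(x_k)-\eps r/4$. The number of iterations is thus $N\leq1+4\Delta/(\eps r)\leq1+Cn^{(p-1)/2}B_p$.

In Step~2, use difference formulas of step $h$ that are exact when $f$ is a polynomial of degree at most $p$. Each entry of $D^lf(x_k)$ is then obtained with error at most $CL_ph^{p+1-l}$, which can be made arbitrarily small. The whole tensor costs $Cn^{l-1}$ gradients or $Cn^l$ function values, and it is needed at most $1+N/n^{l-1}$ times. Summing over $l$ finishes the proof.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

We first define a table with a hidden root key, and show that linear measurements of a noisy encoding reveal this key only slowly. We then build a composite problem all of whose approximate stationary points display the root key.

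\subsection{Preliminaries}
Fix $p$ and an integer $D\geq2$. A large constant $K$, depending only on $p$, will be fixed in Lemma~\ref{lem:stationary}. Until then, the constants $C,c$ do not depend on $K$. We assume
\begin{equation}\label{eq:dim}
n\geq C_0D^{10},
\end{equation}
where $C_0$ is chosen last, large in terms of $p$ and $K$. For the \emph{levels} $j=1,\dots,D$ we put
\[
R_j=2^j/j^2,\qquad h_j=j2^j,\qquad\eta_j=K^{-2}j^{-3},\qquad\text{so that}\quad Kh_j\eta_j=R_j/K.
\]
Let $m_j$ be the largest power of two not exceeding $n/(4(p+2)20^pj^2)$. Let $A_1=1$ and, for $j\geq2$, let $A_j$ be the smallest power of two with $A_j\geq j^22^j$. Then
\begin{equation}\label{eq:ratio}
2^j/A_j\leq Cm_j/n.
\end{equation}

\paragraph{The tree.} The \emph{nodes} are the pairs $a=(j,i)$ with $1\leq j\leq D$ and $0\leq i<2^{D-j}$. The nodes of level $1$ are the leaves, and $(D,0)$ is the root. For $j\geq2$, the children of $a$ are $a^0=(j-1,2i)$ and $a^1=(j-1,2i+1)$. In any expression involving a node $a$, the letter $j$ denotes its level.

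Each node receives an independent uniform \emph{key} $\alpha_a\in\Z_{A_j}=\{0,\dots,A_j-1\}$. For each non-leaf $a$, the child $a^0$ receives an independent uniform \emph{share} in $\Z_{A_j}$. The child $a^1$ receives the share that makes the sum of the two equal to $\alpha_a$ modulo $A_j$.

\paragraph{The table.} The \emph{cells} of level $j$ are numbered $0\leq\nu<N_j$, where $N_j$ is the smallest multiple of $m_j^{p-1}$ that is at least $2^{D-j}A_j$. The node $a=(j,i)$ owns the cells $(a,\alpha):=iA_j+\alpha$ for $\alpha\in\Z_{A_j}$. Its \emph{valid cell} is $(a,\alpha_a)$. The valid cell contains a \emph{symbol} that lists the share of $a$ and the keys of its children, as far as these exist. All other cells contain the blank symbol $\bot$. There are at most $2^{CD}$ possible symbols and at most $2^{CD}n^p$ cells.

\subsection{Storing the table in noise}
For each cell $\nu$ of level $j$ and each symbol $s$, we fix a public list $\cC_{\nu,s}\subset\R^{m_j}$ of $\lceil e^{\gamma^2m_j}\rceil$ \emph{codewords}, with $\gamma$ given below. The cell is stored as
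\begin{equation}\label{eq:store}
y_\nu=\tfrac1{10}c_\nu+\xi_\nu,\qquad\xi_\nu\sim\mathcal N\big(0,\tfrac{99}{100\,m_j}I\big),
\end{equation}
where $c_\nu$ is uniform in the list of the symbol contained in $\nu$. Given the table, all these choices are independent.

The vectors $y_\nu$ of level $j$ with a common value of $\lfloor\nu/m_j^{p-1}\rfloor$ are indexed by the $p-1$ lowest base-$m_j$ digits of $\nu$. They form a tensor of order $p$ on $\R^{m_j}$, which we call a \emph{page}. A union bound over $\frac1{2p}$-nets of the sphere gives a constant $C_1\geq1$ such that a tensor of order $p$ on $\R^m$ with independent $\mathcal N(0,1/m)$ entries has norm at most $C_1$ with probability at least $1-e^{-m}$. We set
\[
\bar r=2^pC_1,\qquad\gamma=1/(9000\,\bar r^2).
\]

\begin{lemma}\label{lem:code}
The lists can be chosen so that, for every cell $\nu$ of level $j$ and $m=m_j$:
\begin{enumerate}
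\item[(C1)] Any codewords $c,c'$ of $\nu$ satisfy $|\scal c{c'}-\mathbf 1_{c=c'}|\leq5\gamma$.
\item[(C2)] For every symbol $s$ and every polynomial $Q$ of degree at most $2$, the fraction of $c\in\cC_{\nu,s}$ with $Q(c)>0$ is within $e^{-\gamma^2m/3}$ of the $\mathcal N(0,I/m)$-measure of $\{Q>0\}$.
\end{enumerate}
Moreover, the following \emph{good event} has probability at least $0.99$: every page has norm at most $C_1$, and every cell satisfies $|\norm{y_\nu}^2-1|\leq\eta_j$ and $|\scal c{\xi_\nu}|\leq5\gamma$ for all its codewords $c$.
\end{lemma}
\begin{proof}
Draw all codewords independently from $\mathcal N(0,I/m)$. Under the joint law, the $y_\nu$ are independent with law $\mathcal N(0,I/m)$, so the bound on the pages applies. For independent vectors $c,c'$ with this law and $t\leq1$, each of the events $|\scal c{c'}|>t$ and $|\norm c^2-1|>t$ has probability at most $2e^{-mt^2/8}$. Hence, for one cell, the conditions involving $5\gamma$ fail with probability at most $2^{CD}e^{(2-25/8)\gamma^2m}$. The norm condition fails with probability at most $2e^{-m\eta_j^2/8}$, and $m\eta_j^2\geq cnK^{-4}D^{-8}$.

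The sets $\{Q>0\}$ form a class of VC dimension at most $V=(m+1)^2$. By the Vapnik--Chervonenkis inequality \cite[Chapters~12--13]{DGL96}, the empirical measure of $M$ independent samples deviates by more than $t$ on some set of such a class with probability at most $8(M+1)^Ve^{-Mt^2/32}$. In our case $Mt^2\geq e^{\gamma^2m/3}$.

By \eqref{eq:dim}, all failure probabilities sum to less than $0.01$. Fubini's theorem provides fixed lists with the stated properties.
\end{proof}

From now on the lists are fixed. Consider a deterministic strategy that makes at most $N$ adaptive linear measurements of the vector $y$ formed by all the $y_\nu$. Rescale each block so that the noise is standard Gaussian, and orthonormalize the functionals in order, discarding redundant ones. This yields orthonormal vectors $\phi_1,\phi_2,\dots$, each determined by the previous answers. Given the codewords $c_\nu$ and the previous answers, the $t$-th answer is Gaussian with variance $1$. Its mean is the inner product of $\phi_t$ with the rescaled signal, whose block in cell $\nu$ is $\sqrt{m_j/99}\,c_\nu$.

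Let $\phi_{t,\nu}$ be the block of $\phi_t$ in cell $\nu$. The \emph{reading time} of a cell of level $j$ is
\[
t(\nu)=\min\Big\{t:\ \sum_{i\leq t}\norm{\phi_{i,\nu}}^2>\gamma^2m_j/4\Big\},\qquad\min\emptyset=\infty.
\]
The cell is \emph{read} if $t(\nu)<\infty$. If $r_j$ cells of level $j$ are read, then
\begin{equation}\label{eq:budget}
\sum_jm_jr_j\leq4N/\gamma^2.
\end{equation}
The next lemma says that a cell discloses almost nothing before it is read.

\begin{lemma}\label{lem:hide}
Let two fixed assignments of symbols to cells agree outside a set $\cS$ of cells. Then the laws of the answers given before time $\min_{\nu\in\cS}t(\nu)$ are within total variation distance $|\cS|\delta$, where $\delta=4e^{-\gamma^2m_D/20}$.
\end{lemma}
\begin{proof}
Changing one cell at a time, we may assume $\cS=\{\nu\}$. Let $m$ be the dimension of this cell, and condition on the codewords of all other cells. Write $\Prob_c$ for the law of the answers when $c_\nu=c$, and $\Prob_0$ for the law when $c_\nu$ is replaced by $0$. The likelihood ratio of the first $t$ answers is
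\[
\Lambda_t(c)=\exp\Big(\sum_{i\leq t}\big(\mu_iZ_i-\tfrac12\mu_i^2\big)\Big),\qquad\mu_i=\sqrt{m/99}\,\scal{\phi_{i,\nu}}c,
\]
where $Z_i$ is the $i$-th answer minus its conditional mean under $\Prob_0$. For fixed answers, $\log\Lambda_t(c)$ is a polynomial in $c$ of degree at most $2$.

Let $Q_t=\sum_{i\leq t}\phi_{i,\nu}\phi_{i,\nu}^\top$, so that $0\preceq Q_t\preceq I$. Let $\tau$ be the number of answers given before time $t(\nu)$, and let $\tau_c$ be the largest $t\leq\tau$ with $c^\top Q_tc\leq\gamma^2$. Both are stopping times, because the first $t$ answers determine $\phi_{t+1}$. Under $\Prob_0$, the process $\Lambda_t(c)^2\exp(-\sum_{i\leq t}\mu_i^2)$ is a martingale with mean one. Therefore
\begin{equation}\label{eq:second}
\E_0\,\Lambda_{\tau_c}(c)^2\leq e^{\gamma^2m/99}.
\end{equation}

Fix a symbol $s$, and write $\operatorname{avg}$ for the average over $c\in\cC_{\nu,s}$. Since $\tr Q_\tau\leq\gamma^2m/4$, Gaussian concentration of $\norm{Q_\tau^{1/2}c}$ bounds the $\mathcal N(0,I/m)$-measure of $\{c^\top Q_\tau c>\gamma^2\}$ by $e^{-\gamma^2m/8}$. By (C2), $\operatorname{avg}\Prob_0(\tau_c<\tau)\leq2e^{-\gamma^2m/8}$. The event $\{\tau_c<\tau\}$ is determined at time $\tau_c$, so the Cauchy--Schwarz inequality and \eqref{eq:second} give
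\[
\operatorname{avg}\Prob_c(\tau_c<\tau)\leq\sqrt2\,e^{\gamma^2m/198-\gamma^2m/16}\leq2e^{-\gamma^2m/20}.
\]
Put $\Theta=e^{\gamma^2m/6}$. Again by \eqref{eq:second}, $\Prob_c(\Lambda_{\tau_c}(c)>\Theta)\leq e^{\gamma^2m/99}/\Theta$. Together,
\[
\operatorname{avg}\E_0(\Lambda_\tau(c)-\Theta)_+\leq\operatorname{avg}\Prob_c(\Lambda_\tau(c)>\Theta)\leq3e^{-\gamma^2m/20}.
\]
Finally, $\min\{\Lambda_\tau(c),\Theta\}=\int_0^\Theta\mathbf 1_{\log\Lambda_\tau(c)>\log t}\,dt$. By (C2), the averages of this quantity over two lists differ by at most $2\Theta e^{-\gamma^2m/3}$, whatever the answers are. The densities $\operatorname{avg}\Lambda_\tau(c)$ belonging to two symbols thus have $L^1(\Prob_0)$-distance at most $8e^{-\gamma^2m/20}$.
\end{proof}

\begin{lemma}\label{lem:root}
The valid cell of the root is read with probability at most $CN/(n2^D)+18D\delta$.
\end{lemma}
\begin{proof}
Let $t_a$ be the reading time of the valid cell of $a$. Let $a^+$ be the parent of $a$, with $t_{a^+}=\infty$ for the root. Call $a$ \emph{early} if $t_a<\infty$ and $t_a\leq t_{a^+}$. Call it \emph{lucky} if it is early and either is a leaf or satisfies $t_a\leq t_{a'}$ for some child $a'$. Both children of an early node that is not lucky are early. So, if the valid cell of the root is read, the subtrees of the lucky nodes cover all leaves:
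\begin{equation}\label{eq:cover}
\sum_{a\text{ lucky}}2^j\geq2^D.
\end{equation}

Let $r_a$ be the number of cells owned by $a$ that are read. We claim that
\begin{equation}\label{eq:lucky}
\Prob(a\text{ is lucky})\leq4\,\E r_a/A_j+18\delta.
\end{equation}
For a leaf this is clear, as $A_1=1$. Otherwise fix a child $a'$, and let $\cS$ consist of the valid cells of $a$, $a'$ and, if it exists, $a^+$. Put $t_\cS=\min\{t_a,t_{a'},t_{a^+}\}$ and $\mathcal L=\{t_a=t_\cS<\infty\}$. Let $W'\leq A_j$ count the cells of $a$ with a finite reading time at most $t_\cS$. Given the table, both $\mathcal L$ and $W'$ are determined by the answers before time $t_\cS$.

Consider a second experiment, with law $\Prob'$, in which the cells of $\cS$ are blanked before storage. The key $\alpha_a$ enters the table only through the position of its valid cell, the symbol of $a^+$, and the two shares of its children. Either share alone is uniform and independent of $\alpha_a$. Hence, in the second experiment, $\alpha_a$ is independent of the whole run together with $\alpha_{a'}$ and $\alpha_{a^+}$.

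Let $W$ count the cells of $a$ with a finite reading time at most $\min\{t_{a'},t_{a^+}\}$. By independence, $\Prob'(\mathcal L)=\E'W/A_j$. Order these $W$ cells by reading time. If the valid cell is the $k$-th of them, then $W'\geq k$. If it is not among them, then $W'=W$. Thus $\E'W'\geq\E'W/2$. Applying Lemma~\ref{lem:hide} twice,
\[
\Prob(\mathcal L)\leq\frac{2\E'W'}{A_j}+3\delta\leq\frac{2\E W'}{A_j}+9\delta.
\]
Since $W'\leq r_a$, summing over the two children proves \eqref{eq:lucky}.

By \eqref{eq:lucky}, \eqref{eq:ratio} and \eqref{eq:budget}, the left side of \eqref{eq:cover} has expectation at most $CN/n+18D2^D\delta$. Markov's inequality concludes the proof.
\end{proof}

\subsection{A landscape that requires the root key}

\paragraph{Variables.} For a level $j$ and $0\leq k<p$, put $\ell_k=\max\{1,m_j^k/A_j\}$, suppressing the dependence on $j$. These are non-decreasing powers of two, and $\ell_0=1$. Each level has $20^p$ \emph{ports}, labelled by $\rho=(\rho_0,\dots,\rho_{p-1})\in\Z_{20}^p$. The node $a=(j,i)$ uses the port $\rho(a)$ of level $j$ with $\rho_k=\lfloor i/\ell_k\rfloor\bmod20$. Each port has a variable $w_\rho$ in the unit ball of $\R^{m_j}$.

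There is also a \emph{clock} $z\in[0,3\cdot2^D]$. The \emph{local time} of $a=(j,i)$ is
\[
s_a=z/2^j-i-1,\qquad\text{so that}\quad s_{a^0}=2s_a+1,\quad s_{a^1}=2s_a.
\]
A node is \emph{active} if $s_a\in[0,17]$. Distinct active nodes use distinct ports.

For each level, fix unit vectors $q_0,q_1,\dots$ in $\R^{m_j}$, as many as the level has pages or keys, with pairwise inner products at most $1/2$. At most $2^{CD}$ vectors are needed, so they exist by \eqref{eq:dim}. For $k=1,2,3$, let $\chi_k$ be a smooth radial function that is non-increasing in the radius, equals $1$ up to radius $k/10$, and vanishes from radius $(k+1)/10$ on. For a non-leaf $a$, put
\[
d_a=\norm{w_{\rho(a)}-q_{\alpha_a}}^2,\qquad\sigma_a=\chi_1(w_{\rho(a)}-q_{\alpha_a}),\qquad\pi_a=\chi_2(w_{\rho(a)}-q_{\alpha_a}).
\]
For a leaf, put $d_a=0$ and $\sigma_a=\pi_a=1$. We say that $a$ is \emph{held} if $d_a\leq1/100$. A held node has $\sigma_a=1$, and $\sigma_a>0$ implies $\pi_a=1$.

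\paragraph{Barriers and attractions.} Fix smooth functions $\psi,\varphi,b\geq0$ on $\R$ such that
\begin{itemize}
\item $\psi$ is supported in $[1,6]$ and equals $2$ on $[2,5]$;
\item $\varphi$ is supported in $[6,7]$ and $\int\varphi=\int\psi$;
\item $b$ is supported in $[0,8]$ and equals $1$ on $[1,7]$.
\end{itemize}
Define $\beta_j$ by $\beta_j(0)=0$ and
\[
\beta_j'(s)=\psi(s)+(j-1)\big(\varphi(2s)+\varphi(2s+1)\big)-j\varphi(s).
\]
This derivative has integral zero, is non-negative up to $s=6$, and is non-positive afterwards. So $\beta_j$ is non-negative and supported in $[1,7]$. Together with its first two derivatives, it is bounded by $Cj$. For a small constant $\kappa\in(0,1)$, we set
\begin{equation}\label{eq:H}
\begin{split}
H(z,w)={}&-z+\sum_a2^j\beta_j(s_a)(1-\sigma_a)\\
&-\kappa\sum_{a\text{ non-leaf}}R_j\,b(s_a)\Big[\pi_a\!\!\sum_{a'\in\{a,a^0,a^1\}}\!\!(4-d_{a'})+\pi_{a^0}\pi_{a^1}(4-d_a)\Big].
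\end{split}
\end{equation}
The first sum raises a barrier for each missing key. The second sum attracts ports to keys that can be inferred from those already present. Its $z$-derivative is bounded in absolute value by $C\kappa\sum_jR_j2^{-j}$. We fix $\kappa$ so that this bound is at most $1/2$.

\begin{lemma}\label{lem:landscape}
Put $\eps_1=\kappa/10$. Suppose that, at $(z,w)$, the derivative of $H$ is at least $-\eps_1|\dot z|$ in every feasible direction that moves only $z$. Suppose also that it is at least $-\eps_1R_j\norm{\dot w_\rho}$ in every feasible direction that moves only one port $\rho$, of level $j$. Then the root is held.
\end{lemma}
\begin{proof}
For fixed $z$, the function $H$ is non-decreasing in each $d_a\in[0,4]$, and it depends on $d_a$ only if $a$ is active. Suppose that $s_a\in[1,7]$ and that a term $4-d_{a'}$, with $a'$ not a leaf, has coefficient $1$ in the bracket of $a$. Move $w_{\rho(a')}$ with velocity $q_{\alpha_{a'}}-w_{\rho(a')}$. No other active node is affected, so the derivative of $H$ is at most $-2\kappa R_jd_{a'}$. Since $R_{j-1}\leq2R_j$, the hypothesis gives $\sqrt{d_{a'}}\leq\eps_1/\kappa$, and $a'$ is held. For every non-leaf $a$ with $s_a\in[1,7]$, we conclude:
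\begin{enumerate}
\item[(i)] either $\sigma_a=0$ or $a$ is held;
\item[(ii)] $a$ is held if and only if both its children are held.
\end{enumerate}

Let $\cU$ be the set of nodes with $s_a\in[1,7]$ that are not held. The local time of the root is at most $2$. By (i), the $z$-derivative of the barrier sum is therefore
\begin{equation}\label{eq:slope}
\sum_{a\in\cU}\beta_j'(s_a)=\sum_{a\in\cU}\psi(s_a)+\sum_{a\neq\text{root}}j\,\varphi(s_a)(\sigma_a-\sigma_{a^+}).
\end{equation}
If $\varphi(s_a)>0$, then $s_{a^+}\in[2.5,3.5]$, and (i) and (ii) give $\sigma_a\geq\sigma_{a^+}$. So the last sum is non-negative.

Suppose that $\cU$ contains a node $a$. If $s_a<2$, then by (ii) a child of $a$ is not held, and its local time lies in $[2,5]$. If $s_a>5$, then the local time of $a^+$ lies in $[2,3.5]$, and by (ii) the node $a^+$ is not held. In all cases $\cU$ contains a node with local time in $[2,5]$. By \eqref{eq:slope}, $\partial_zH\geq-1+2-1/2$. Moreover $z>0$, so decreasing $z$ contradicts the hypothesis.

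Hence $\cU=\emptyset$ and $\partial_zH\leq-1/2$, which forces $z=3\cdot2^D$. The root then has local time $2$ and is not in $\cU$, so it is held.
\end{proof}

\subsection{The composite instance}
The function $H$ depends on the hidden table in a non-linear way. We now reproduce it by a known convex function and a very smooth function that is affine in $y$.

\paragraph{Variables.} Each port of level $j$ gets further variables $v,u_0,\dots,u_{p-1}\in\R^{m_j}$ with $\norm v\leq\bar r$ and $\norm{u_k}\leq2$. We omit the port index when it is clear. The Euclidean coordinates of the problem are
\begin{equation}\label{eq:coord}
x=(z,(x_\rho)_\rho),\qquad x_\rho=R_j\,(w,\ v,\ \ell_0u_0,\dots,\ell_{p-1}u_{p-1}).
\end{equation}
Stationarity and Lipschitz constants refer to $x$. The constraints define a compact convex set $X$. The dimension is $1+(p+2)20^p\sum_jm_j\leq n-1$.

\paragraph{Addressing.} Fix a level $j$ and write $m=m_j$. For $k<p-1$, let $E_k(i)$ be the standard basis vector of $\R^m$ with number $i\bmod m$. Let $E_{p-1}(i)=q_i$. The \emph{address} of a cell $\nu$ is the tuple with entries $u_k^\nu=E_k(\lfloor\nu/m^k\rfloor)$. Define
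\[
\theta_\nu(u)=\chi_3(u_{p-1}-u^\nu_{p-1})\prod_{k<p-1}\scal{u_k}{u_k^\nu},\qquad\cO(u)=\sum_\nu\theta_\nu(u)\,y_\nu.
\]
Thus $u_{p-1}$ selects at most one page, which is then applied to $u_0,\dots,u_{p-2}$. In particular $\cO(u^\nu)=y_\nu$. On the good event, $\norm{\cO}\leq\bar r$ on $X$, and the derivatives of $\cO$ up to order $p+1$ are bounded by $C$ on any ball of constant radius about $0$.

Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $[0,18]$, with support in $(-1,19)$. The port $\rho$ has a \emph{target address} $U=(U_0,\dots,U_{p-1})$, given by
\[
U_k(z,w)=\sum_{\substack{0\leq i<2^{D-j}/\ell_k\\ i\equiv\rho_k\bmod20}}\omega\Big(\frac z{2^j\ell_k}-i\Big)\cdot
\begin{cases}
E_k(i),&m^k\geq A_j,\\[3pt]
\displaystyle\sum_{\alpha\in\Z_{A_j}}\chi_3(w-q_\alpha)\,E_k\big(\lfloor(iA_j+\alpha)/m^k\rfloor\big),&m^k<A_j.
\end{cases}
\]
It has the following three properties.
\begin{enumerate}
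\item[(A1)] \emph{$U_k$ has bounded first and second derivatives in the variables $z/(2^j\ell_k)$ and $w$, and it depends on $w$ only if $\ell_k=1$.} Indeed, the summands have disjoint supports.
\item[(A2)] \emph{Near any point $(z,w)$, at most one of the functions $\theta_\nu(U)$ is non-zero.} Indeed, each $U_k$ is locally a non-negative multiple of a fixed vector $E_k(i)$, and the ray through $q_i$ stays at distance at least $\sqrt3/2$ from every other $q_{i'}$.
\item[(A3)] \emph{Let $a$ be an active node that uses the port, and let $\alpha\in\Z_{A_j}$. If $a$ is a leaf or $\chi_2(w-q_\alpha)>0$, then $U$ is the address of the cell $(a,\alpha)$.} Indeed, for $a=(j,i)$ we have $z/(2^j\ell_k)-\lfloor i/\ell_k\rfloor\in[0,18]$. Moreover $\lfloor(iA_j+\alpha)/m^k\rfloor=\lfloor i/\ell_k\rfloor$ when $m^k\geq A_j$.
\end{enumerate}

\paragraph{Decoding.} Let $\zeta$ be a smooth step that vanishes below $1/30$ and equals $1$ above $1/15$. For a cell $\nu$ and a symbol $s$, put
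\[
\zeta_{\nu,s}(v)=\sum_{c\in\cC_{\nu,s}}\zeta(\scal cv).
\]
Suppose that $\norm v\leq\bar r$ and that $t$ codewords of $\nu$ satisfy $\scal cv\geq1/30$. Summing them and using (C1), we get $t/30\leq\bar r\sqrt{2t+5\gamma t^2}$, hence
\begin{equation}\label{eq:johnson}
t\leq3600\,\bar r^2.
\end{equation}
On the good event, $\norm{v-y_\nu}<\gamma$ implies $|\scal cv-\frac1{10}\mathbf 1_{c=c_\nu}|\leq7\gamma$ for all codewords of $\nu$. In that case $\zeta_{\nu,s}(v)$ is $1$ if $\nu$ contains $s$, and $0$ otherwise.

Expand \eqref{eq:H}. Every term that depends on the table has exactly one of the factors $\sigma_a$, $\pi_a$ or $\pi_{a^0}\pi_{a^1}$. Call the one or two nodes in this factor the \emph{sources} of the term. The term depends on the table only through the keys of its sources and the symbols in their valid cells. For $\pi_a(4-d_{a'})$, this holds because the symbol of $a$ lists the keys of its children. For $\pi_{a^0}\pi_{a^1}(4-d_a)$, it holds because $\alpha_a$ is the sum of the two shares.

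We may thus write such a term as $\mathcal T(z,w;(\alpha_a,s^{\rm val}_a)_{a\in S})$, where $S$ is its set of sources, $s^{\rm val}_a$ is the symbol in the valid cell of $a$, and the function $\mathcal T$ is public. Let $\Phi(z,w,v)$ be obtained from $H$ by replacing each such term by
\[
\sum_{(\hat\alpha_a,\hat s_a)_{a\in S}}\mathcal T\big(z,w;(\hat\alpha_a,\hat s_a)_{a\in S}\big)\prod_{a\in S}\zeta_{(a,\hat\alpha_a),\hat s_a}(v_{\rho(a)}).
\]
The sum runs over all possible keys and all non-blank symbols, so $\Phi$ does not depend on the table. The bumps around different $q_\alpha$ have disjoint supports. By this and \eqref{eq:johnson}, only boundedly many summands contribute at any point of $X$. Consequently, on $X$, the part of $\Phi$ that comes from a node of level $j$ in \eqref{eq:H} is bounded by $Ch_j$, together with its first two derivatives in the variables $z/2^j$, $w$, $v$. It involves only ports of levels $j$ and $j-1$. At most nine nodes per level contribute at a given $z$.

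\paragraph{The two functions.} For a port of level $j$, put
\[
\Psi_\rho=\frac{Kh_j}2\Big(\norm v^2+\sum_\nu\theta_\nu(U)^2+\frac1{\eta_j}\sum_{k=0}^{p-1}\ell_k\norm{u_k-U_k}^2\Big).
\]
Let $\varpi$ be a smooth radial cut-off that equals $1$ up to radius $\bar r+2p+1$ and vanishes beyond twice that radius. With a constant $\Gamma$ to be fixed in Lemma~\ref{lem:regular}, we define
\begin{equation}\label{eq:instance}
\begin{aligned}
g(x)&=\Phi+\sum_\rho\Psi_\rho+\frac\Gamma2\norm x^2+\iota_X(x),\\
f(x)&=-\sum_\rho Kh_j\,\varpi\Big(\frac{x_\rho}{R_j\ell_{p-1}}\Big)\scal v{\cO(u)}-\frac\Gamma2\norm x^2.
\end{aligned}
\end{equation}
The function $g$ is deterministic, and $f$ is affine in $y$. All cut-offs equal $1$ on $X$, and $F=f+g$ does not depend on $\Gamma$. The starting point $x_0$ has $z=0$, and $w=0$, $v=0$, $u=U(0,0)$ in every port.

\begin{lemma}\label{lem:stationary}
For a sufficiently large constant $K$, the following holds on the good event. At every $K^{-1}$-stationary point of $F$, the root is held. Moreover $F(x_0)-\min F\leq CK2^D$.
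\end{lemma}
\begin{proof}
Let $X_0$ be the relatively open subset of $X$ on which $\norm{v-\cO(U)}<\gamma$ in every port. If a summand of $\Phi$ is non-zero, its sources are active and satisfy the hypothesis of (A3) with $\alpha=\hat\alpha_a$. On $X_0$, the decoders therefore select exactly the true keys and symbols. Hence
\begin{equation}\label{eq:digital}
\Phi=H\quad\text{on }X_0.
\end{equation}
Let $x$ be $K^{-1}$-stationary. Then the derivative of $F$ in every feasible direction $\dot x$ is at least $-\norm{\dot x}/K$.

\emph{Step 1: the addresses are accurate.} In a port of level $j$, move $u_k$ with velocity $\dot u_k=U_k-u_k$. Then
\[
-\frac{R_j\ell_k}K\norm{\dot u_k}\leq-\frac{Kh_j\ell_k}{\eta_j}\norm{\dot u_k}^2+CKh_j\norm{\dot u_k},
\]
which gives $\norm{u-U}\leq C\eta_j$.

\emph{Step 2: the cells are decoded correctly.} Move $v$ with velocity $\dot v=\cO(u)-v$. Then
\begin{equation}\label{eq:v}
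-\frac{R_j}K\norm{\dot v}\leq-Kh_j\norm{\dot v}^2+\scal{\nabla_v\Phi}{\dot v}.
\end{equation}
Since $\norm{\nabla_v\Phi}\leq Ch_j$, we get $\norm{\dot v}\leq C/K$. With Step~1, this shows $x\in X_0$ for large $K$. By \eqref{eq:digital}, the last term of \eqref{eq:v} then vanishes, so $\norm{\dot v}\leq\eta_j$. Thus $\norm{v-\cO(U)}\leq C\eta_j$.

\emph{Step 3: the coupling exerts almost no force.} Take a feasible direction that moves only $z$ or only one $w_\rho$. Let $\lambda$ be its length in the coordinates \eqref{eq:coord}, that is, $|\dot z|$ or $R_j\norm{\dot w_\rho}$. Extend it by $\dot v=0$ and $\dot u=\dot U$ in every port, where $\dot U$ is the induced derivative of $U$. By Step~1, the extended direction is feasible. By (A1) and $\sum_jR_j2^{-j}<2$, it has length at most $C\lambda$, and $\sum_\rho R_j\norm{\dot U}\leq C\lambda$.

The terms $\norm{u_k-U_k}^2$ have derivative zero in this direction. By (A2), locally $\cO(U)=\theta y_\nu$ with $\theta=\theta_\nu(U)$ for a single cell $\nu$. The derivative of $\Psi_\rho-Kh_j\scal v{\cO(u)}$ is therefore
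\[
Kh_j\big(\theta\dot\theta-\scal v{D\cO(u)\dot U}\big).
\]
Replacing $(v,u)$ by $(\cO(U),U)$ changes the bracket by at most $C\eta_j\norm{\dot U}$, by Steps~1 and~2. After this replacement, the bracket equals $\theta\dot\theta(1-\norm{y_\nu}^2)$, which obeys the same bound. Since $Kh_j\eta_j=R_j/K$, all ports together contribute at most $C\lambda/K$ in absolute value.

By \eqref{eq:digital}, the derivative of $H$ is thus at least $-C\lambda/K$. For large $K$, Lemma~\ref{lem:landscape} shows that the root is held.

\emph{Step 4: the gap.} A minimizer of $F$ is stationary, so the previous steps apply to it. There we have $\Phi=H\geq-C2^D$ and
\[
\Psi_\rho-Kh_j\scal v{\cO(u)}\geq\frac{Kh_j}2\big(\theta^2-\norm{\cO(u)}^2\big)\geq-CR_j/K.
\]
Hence $\min F\geq-C2^D$. At $x_0$ all local times are negative, so $\Phi=0$. In the ports of level $j\geq2$ we have $U_0=0$, hence $\Psi_\rho=0$. Thus $F(x_0)\leq CK$.
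\end{proof}

We now fix $K$ and absorb it into the constants.

\begin{lemma}\label{lem:regular}
For a sufficiently large constant $\Gamma$, the function $g$ is convex. On the good event, $D^pf$ is $Cn^{-p(p-1)/2}$-Lipschitz on the whole space. If $p=2$, then $\nabla f$ is also $C$-Lipschitz.
\end{lemma}
\begin{proof}
In the coordinates $x$, each differentiation of a term of level $j$ in $\Phi$ or $\Psi_\rho$ yields a factor at most $C/R_j$. For $\norm{u_k-U_k}^2$, property (A1) gives the better factor $C/(R_j\ell_k)$. So the Hessian of $\Phi+\sum_\rho\Psi_\rho$ on $X$ has norm at most
\[
C\sum_j\frac{h_j}{\eta_jR_j^2}\leq C\sum_jj^82^{-j}\leq C.
\]
This proves the first claim.

For the second claim, fix a port and put $\hat x=x_\rho/(R_j\ell_{p-1})$, with blocks $\hat w,\hat v,\hat u_k$. Then $v=\ell_{p-1}\hat v$ and $u_k=\ell_{p-1}\hat u_k/\ell_k$. By multilinearity, the term of this port in $f$ equals
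\[
-Kh_j\,\frac{\ell_{p-1}^{p+1}}{\ell_0\cdots\ell_{p-1}}\ \varpi(\hat x)\scal{\hat v}{\cO(\hat u)}.
\]
On the good event, $\varpi(\hat x)\scal{\hat v}{\cO(\hat u)}$ has derivatives up to order $p+1$ bounded by $C$ everywhere. Since $\ell_0=1$ and $R_j\ell_k\geq R_jm_j^k/A_j\geq cn^kj^{-2k-4}$, the $(p+1)$-th derivative of the term with respect to $x$ is bounded by
\[
C\,\frac{h_j}{R_j^2}\prod_{k=1}^{p-1}\frac1{R_j\ell_k}\leq Cj^C2^{-j}\,n^{-p(p-1)/2}.
\]
This is summable over all ports. The quadratic term of $f$ contributes only for $p=1$, where it adds the constant $\Gamma$. For $p=2$, the same formula bounds the Hessian of the term by $Ch_j/R_j^2$, which is summable as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Hardness of the normalized instance.} Run a method with at most $N$ measurements on the random instance \eqref{eq:instance}. If its rules are undefined for some sequences of answers, extend them arbitrarily within the same budget. Fix its internal randomness. Since $f$ is affine in $y$, the method is a strategy that makes $N$ linear measurements of $y$.

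From its output, determine the key $\alpha$ for which $q_\alpha$ is closest to the $w$-variable of the root. Then measure all $m_D\leq n$ coordinates of the cell $(\text{root},\alpha)$. If the good event holds and the output is $K^{-1}$-stationary, then Lemma~\ref{lem:stationary} shows that this reads the valid cell of the root. By Lemma~\ref{lem:root}, that happens with probability at most
\[
\frac{C(N+n)}{n2^D}+18D\delta.
\]
Under \eqref{eq:dim}, this is at most $1/4$ if $N\leq cn2^D$ and $D$ exceeds a constant. We average over the internal randomness and condition on the good event. This gives an $f$ in the good event on which the success probability is less than $1/2$.

\emph{Scaling.} Replace $f$ and $g$ by $\mu\varrho f(\cdot/\varrho)$ and $\mu\varrho g(\cdot/\varrho)$, and $x_0$ and $X$ by $\varrho x_0$ and $\varrho X$, where $\mu=2K\eps$ and $\varrho=\Delta/(C\mu2^D)$. By Lemma~\ref{lem:stationary}, the new gap is at most $\Delta$. The new $2\eps$-stationary points correspond to the old $K^{-1}$-stationary points. By Lemma~\ref{lem:regular}, the new $p$-th derivative has Lipschitz constant at most $C\mu\varrho^{-p}n^{-p(p-1)/2}$. This is at most $L_p$ whenever
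\[
2^D\leq c\,n^{(p-1)/2}B_p.
\]
For $p=2$, the new gradient is $C\mu/\varrho$-Lipschitz, and this constant is at most $L_1$ whenever $2^D\leq cB_1$.

In either case, let $D$ be the largest integer with $2^D\leq cT$. For suitable constants in \eqref{eq:range}, $D$ exceeds the required constant and \eqref{eq:dim} holds. So $cnT$ measurements do not suffice to find a $2\eps$-stationary point with probability $1/2$.

\emph{Passing to a constraint.} The scaled function $g$ is Lipschitz on $X$. Let $\vartheta>\eps$ exceed its Lipschitz constant, and consider
\[
\tilde f(x,t)=f(x)+\vartheta t,\qquad\tilde X=\big\{(x,t):\ x\in X,\ g(x)\leq\vartheta t\leq\max\nolimits_Xg\big\},
\]
with the starting point $(x_0,g(x_0)/\vartheta)$. The set $\tilde X$ is compact and convex. The gap and the Lipschitz constants of the derivatives are unchanged, and $\tilde f$ is still affine in $y$.

Let $(x,t)$ be $\eps$-stationary for $\tilde f+\iota_{\tilde X}$. Then $\vartheta t=g(x)$, since otherwise decreasing $t$ would be feasible with slope $-\vartheta$. Testing with the point $(x',g(x')/\vartheta)$ gives
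\[
\scal{\nabla f(x)}{x'-x}+g(x')-g(x)\geq-2\eps\norm{x'-x}\qquad\text{for all }x'\in X.
\]
By the sum rule for convex subdifferentials, $x$ is $2\eps$-stationary for $f+g$. The lower bound therefore transfers to $\tilde f+\iota_{\tilde X}$ at accuracy $\eps$. Adding coordinates that are constrained to zero brings the dimension to exactly $n$. \qed

\section{Conclusion}

For non-convex composite problems with a general convex term, using gradients in place of derivatives up to order $p$ costs the factor $n^{(p-1)/2}$, in the range of accuracies of Corollary~\ref{cor:main}. No other linear information is more efficient per measurement. For a Lipschitz Hessian, this cost is the one suggested by the trace potential of \cite{WFO24}, and a regularized proximal SR1 method attains it with one gradient per iteration. Our results do not determine the complexity for a prescribed simple regularizer, or for accuracies beyond the range \eqref{eq:range}. It would also be interesting to know whether secant updates can replace the finite differences of Algorithm~\ref{alg:lazy} when $p\geq3$.

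\end{document}
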